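\documentclass[11pt,fleqn]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\spa}{span}

\title{\LARGE \bf Pervasive damping is undecidable for\\ mass-spring-damper systems with\\ piecewise linear springs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we show that the pervasive damping test of van der Schaft and Maschke, which decides the convergence of linear mass-spring-damper systems on graphs, has no algorithmic extension to piecewise linear springs. We consider unit masses on a line, unit linear dampers, and springs whose elongations are differences of positions. Each spring characteristic is continuous and piecewise linear, with rational coefficients, at most one kink, and positive slopes within a factor $1+\varepsilon$ of each other. For every $\varepsilon>0$ and every recursively enumerable set $S$ we construct one such system and one constant load $h$ such that all motions converge under the load $2^kh$ if and only if $k\notin S$. Hence global convergence is undecidable on a fixed graph, even without load and even when the equilibrium is known to be locally exponentially stable. Moreover, the energy at which convergence first fails admits no computable bound. For polynomial springs the same question is decidable.
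\end{abstract}

\section{Introduction}

In a network of masses, springs and dampers the energy cannot increase, so that stability comes for free. Convergence is another matter. The dampers occupy only some of the edges, and there may be oscillations which none of them feels. For linear springs the question was settled by van der Schaft and Maschke within their theory of port-Hamiltonian systems on graphs \cite[Theorem 4.4]{SM}. All motions converge precisely when the largest $GL_s$-invariant subspace of $\ker B_d^T$ is $\spa\one$, where $G$ is the inverse mass matrix, $L_s$ the Laplacian of the springs, and $B_d$ the incidence matrix of the dampers. This condition, called {\it pervasive damping}, is a finite rank test. The same test applies under constant external forces that the springs can balance \cite[Proposition 4.6]{SM}. It is also remarked in \cite[Section 5.1]{SM} that the stability analysis carries over to nonlinear systems.

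The Lyapunov part of the analysis does carry over. In this paper we show that the {\it test} does not, and that no other algorithm can replace it. It suffices to allow {\it bilinear} springs, whose stiffness takes one value below a certain elongation and another value above it. The two values may be as close as desired. We work throughout with the `ordinary' springs of \cite[Section 5.1]{SM}, whose elongations are differences of the positions of the masses. Our main result, Theorem \ref{thm:main}, provides a single network for which the set of integer multiples of a given load that lead to convergence is undecidable. The network is very large and has many dampers; we make no attempt to estimate its size.

Two earlier results on the difficulty of the convergence problem are closest to ours. For linear networks with damped and undamped vertices, Koerts, B\"urger, van der Schaft and De Persis \cite{Koerts} showed that convergence for {\it all} parameter values is governed by an NP-complete coloring problem. For polynomial vector fields, Gerbet and R\"obenack \cite{GR} automated LaSalle's principle by means of polynomial ideals and quantifier elimination. As we recall in Section \ref{sub:poly}, their method decides convergence for networks of polynomial springs.

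For systems without the network structure, undecidability of stability is known in several settings. These are discrete-time saturated linear systems \cite{BBKT}, vector fields built from elementary transcendental functions \cite{CD}, and, recently, polynomial vector fields \cite{Korda}, including homogeneous ones \cite{SLL}. Furthermore, Tao \cite{Tao} embedded a universal Turing machine in the motion of a particle in a smooth potential well. These constructions have great freedom in choosing the dynamics. Here the vector field is globally Lipschitz and piecewise affine, it comes with a strongly convex Lyapunov function, and every interaction is an increasing function of one relative position or velocity. That this is a real restriction is shown by the decidability of the polynomial case.

The proof uses the undecidability of Hilbert's tenth problem. In Section \ref{sec:graphs} we build networks whose undamped motions are, essentially, the motions of {\it uncoupled} oscillators that remain in a prescribed polyhedron. In Section \ref{sec:arith} we show that remaining in a polyhedron can force resonances between the oscillators, and that resonances can express multiplication and integrality. The two parts are combined in Section \ref{sec:main}.

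\section{Mass-spring-damper systems with nonlinear springs}

We first fix the model, and recall the part of the linear theory that remains valid.

\subsection{Networks and their undamped motions}

A {\it network} consists of $N$ unit masses on a line, placed at the vertices of a directed graph whose edges are springs and unit linear dampers. The incidence matrices of the springs and dampers are $B_s$ and $B_d$. The spring graph is always assumed to be connected. Each spring $e$ has a {\it characteristic} $\varphi_e$, which is a locally Lipschitz, strictly increasing bijection of $\mR$. If $e$ runs from $u$ to $v$, then it exerts the force $-\varphi_e(z_u-z_v)$ on $u$ and the opposite force on $v$, where $z\in\mR^N$ is the vector of positions. A {\it load} is a constant vector $f\in\mR^N$ with $\one^Tf=0$. The dynamics is\footnote{With $q=B_s^Tz$ and $p=\dot z$ this is the port-Hamiltonian system of \cite{SM} on the invariant space $\im B_s^T\times\mR^N$. Thus the Casimirs associated with the cycles of the spring graph are fixed.}
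\begin{equation}\label{msd}
\ddot z=-B_s\varphi(B_s^Tz)-B_dB_d^T\dot z+f .
\end{equation}
The center of mass moves uniformly, and (\ref{msd}) is invariant under uniform translations. Energy and convergence will always refer to the frame in which $\one^Tz=\one^T\dot z=0$. On $\one^\perp$ the potential
\[
U(z)=\sum_e\int_0^{(B_s^Tz)_e}\varphi_e(q)\,dq-f^Tz
\]
is strictly convex and radially unbounded. Its minimizer $\bar z$ is the unique equilibrium, and the {\it energy} satisfies
\begin{equation}\label{energy}
E:=\tfrac12\|\dot z\|^2+U(z)-U(\bar z),\qquad \dot E=-\|B_d^T\dot z\|^2 .
\end{equation}

\begin{definition}
A solution {\em converges} if $(z,\dot z)\to(\bar z,0)$ as $t\to\infty$. The network is {\em convergent} under the load $f$ if all solutions converge. An {\em undamped motion} is a solution on $\mR$ with $B_d^T\dot z\equiv0$. It is {\em nontrivial} if $B_s^Tz$ is not constant.
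\end{definition}

\begin{lemma}\label{lem:lasalle}
A nontrivial undamped motion does not converge. If a solution with initial energy $E_0$ does not converge, then there is a nontrivial undamped motion of energy at most $E_0$.
\end{lemma}
\begin{proof}
An undamped motion has constant energy, which is positive exactly when the motion is nontrivial. This gives the first claim. The $\omega$-limit set of a non-convergent solution is nonempty, compact and invariant, and $E$ takes a constant value in $(0,E_0]$ on it. By (\ref{energy}), every solution in this set is an undamped motion.
\end{proof}

\subsection{Polynomial and bilinear springs}\label{sub:poly}

For polynomial springs Lemma \ref{lem:lasalle} leads to an algorithm. The argument is that of \cite{GR}, and is included only for comparison.

\begin{proposition}\label{prop:poly}
Convergence is decidable for networks with characteristics in $\mQ[q]$ and rational loads.
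\end{proposition}
\begin{proof}
Let $I_k$ be the ideal generated by the components of $B_d^T\dot z$ and their first $k$ Lie derivatives along (\ref{msd}). By Hilbert's basis theorem $I_{k+1}=I_k$ for some $k$. This can be detected with Gr\"obner bases, and from then on the chain is stationary. By analyticity, the real zeros of $I_k$ are the states of the undamped motions. So the network is convergent if and only if $B_s^T\dot z$ vanishes on this zero set, which is decidable by Tarski's theorem \cite{Tarski}.
\end{proof}

\begin{definition}
A spring is {\em bilinear} if its characteristic is continuous, and is affine with rational coefficients and positive slope on each side of a rational point, the {\em kink}. Its {\em slope ratio} is the larger slope divided by the smaller one. Linear springs with rational stiffness are included.
\end{definition}

\begin{remark}\label{rem:shift}
Let $\bar z$ be the equilibrium under a load $f_0$, and let $\bar q=B_s^T\bar z$. Then $z-\bar z$ satisfies (\ref{msd}) with load $f-f_0$ and characteristics $\varphi_e(q+\bar q_e)-\varphi_e(\bar q_e)$, which vanish at $0$. For bilinear springs and rational $f_0$ the vector $\bar z$ is rational and computable: for each choice of one affine piece per spring, solve the resulting nonsingular linear system on $\one^\perp$, and keep the solution that is an equilibrium. Hence the new springs are bilinear, with the same slopes.
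\end{remark}

\section{From constrained oscillators to graphs}\label{sec:graphs}

As a first example, place four masses at the positions $\pm x_1\pm x_2$, and join two of them by a spring whenever they differ in exactly one sign. If the two springs that change the sign of $x_i$ are equal, then $x_1$ and $x_2$ can move as two uncoupled nonlinear oscillators, while $x_1+x_2$ is available as the position of a mass. In this section we extend this example to arbitrary linear combinations, and use dampers to impose inequalities on them.

\subsection{Oscillator systems}

Fix a rational number $\mu>1$, and define
\begin{equation}
g_0(x)=x+(\mu^2-1)\min(x,0),\qquad g_1(x)=x+(\mu^2-1)\min(x+1,0).
\end{equation}
Both functions are strictly increasing and vanish at $0$.

\begin{definition}
An {\em oscillator system} consists of uncoupled equations $\ddot x_i=-F_i(x_i)$, $i=1,\dots,n$, where each $F_i$ is a positive integer multiple of $g_0$ or $g_1$, together with inequalities
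\begin{equation}\label{ineq}
\ell_j^Tx\le b_j+\tau b_j',\qquad j=1,\dots,s,
\end{equation}
with rational coefficients and a real parameter $\tau$. A solution $x(t)$, $t\in\mR$, is {\em admissible} if it satisfies all inequalities at all times. It is {\em weakly admissible} if, for each $j$, either the $j$-th inequality holds at all times or $\ell_j^Tx(t)$ is constant.
\end{definition}

The weak notion is needed because a damper cannot detect a constant force. After clearing denominators we may assume that all $\ell_j$ belong to $\Gamma:=\{-M,\dots,M\}^n$ for some integer $M\ge1$. The unit vectors of $\mZ^n$ are denoted by $e_i$.

\subsection{The basic block}

The {\it block} is the following mass-spring system. Its vertices are the points $a\in\Gamma$, a {\it hub} $o$, and one {\it sensor} for each triple $(a,a',a'')\in\Gamma^3$ with $a+a'+a''=0$. It has three kinds of springs.
\begin{enumerate}
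\item For each $a\in\Gamma$ and each $i$ with $a_i>0$ there is a spring from $a$ to $a-2a_ie_i$ with characteristic $q\mapsto a_iG_i(q/(2a_i))$, where $G_i(x)=F_i(x)-x/2$.
\item Each sensor $(a,a',a'')$ is joined to $a$, $a'$ and $a''$ by three linear springs of stiffness $\kappa$ (in parallel, if entries coincide). Let $n_a$ be the number of these springs at $a$. The rational number $\kappa>0$ is chosen such that $\kappa n_a\le1/4$ for all $a$.
\item From each $a\in\Gamma$ to the hub there is a linear spring of stiffness $k_a=1/2-\kappa n_a\ge1/4$.
\end{enumerate}
Note that $k_a=k_{-a}$. Let $U_0$ be the potential energy of the block, and let $\be_v$ be the indicator vector of a vertex $v$. For $x\in\mR^n$ let $Jx$ be the position vector with entry $a^Tx$ at $a\in\Gamma$, and entry $0$ at the hub and the sensors. The map $J$ is injective, and $\one^TJ=0$.

\begin{lemma}\label{lem:block}
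(i) $\nabla U_0(Jx)=JF(x)$ for all $x$, where $F(x)=(F_i(x_i))_i$.

(ii) If $c_o=0$ and $c^T(\nabla U_0(y+c)-\nabla U_0(y))=0$ for some $y$, then $c=0$.
\end{lemma}
\begin{proof}
(i) A spring of the first kind has elongation $2a_ix_i$. Hence these springs contribute $\sum_ia_iG_i(x_i)$ to the gradient at $a$, whatever the signs of the $a_i$. The other springs contribute $a^Tx/2$, and the total is $a^TF(x)$. At a sensor the gradient is $-\kappa(a+a'+a'')^Tx=0$, and at the hub it is $-\sum_ak_aa^Tx=0$.

(ii) The expression is a sum of nonnegative terms, one for each spring. Since the characteristics are strictly increasing, $c$ has equal entries at the two ends of every spring. The block is connected, so $c=c_o\one=0$.
\end{proof}

\subsection{Interconnection of blocks}

\begin{proposition}\label{prop:network}
For every oscillator system there are a network of bilinear springs with slope ratios at most $2\mu^2-1$, and a rational load $h$, such that the following holds under the load $\tau h$, for every $\tau\in\mR$.
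\begin{enumerate}
\item[(a)] If there is a nonzero admissible solution, then there is a nontrivial undamped motion.
\item[(b)] If there is a nontrivial undamped motion of energy $E$, then there is a nonzero weakly admissible solution with $\dot x_i(t)^2\le2E$ for all $i$ and $t$.
\end{enumerate}
\end{proposition}
\begin{proof}
Take copies $0,1,\dots,s$ of the block. In copy $j\ge1$ add the term $\frac12(\mu^2-1)(q-b_j)_+$ to the characteristic of the spring from $\ell_j$ to the hub, where $q_+=\max(q,0)$. Add one further mass $*$, and join it to every hub by a unit linear spring. Place dampers between $*$ and the hub and all sensors of copy $0$, and between each vertex of each copy $j\ge1$ and the same vertex of copy $0$. The slope ratio of $G_i$ is at most $(\mu^2-\frac12)/\frac12$, and that of a modified spring is at most $1+2(\mu^2-1)$. Both numbers equal $2\mu^2-1$.

Let $h_0=\sum_ak_a(\be_a-\be_o)$. All springs at the hub of the block are linear, so that
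\[
\nabla U_0(y+\rho(\one-\be_o))=\nabla U_0(y)+\rho h_0,\qquad\rho\in\mR .
\]
Let $h$ equal $-b_j'h_0$ on copy $j\ge1$, and zero elsewhere. Write the positions in copy $j\ge1$ as $y^j-\tau b_j'(\one-\be_o)$, those in copy $0$ as $y^0$, and that of $*$ as $y_*$. This substitution cancels the load and moves the kinks. The undamped motions are therefore the solutions of
\begin{equation}\label{blocks}
\begin{array}{rcl}
\ddot y^j&=&-\nabla U_0(y^j)-\psi_j(\be_{\ell_j}-\be_o)-(y^j_o-y_*)\be_o,\qquad j=0,\dots,s,\\[2mm]
\ddot y_*&=&\sum_j(y_o^j-y_*)
\end{array}
\end{equation}
that have equal velocities at the two ends of every damper. Here the term with $\psi_j$ is absent for $j=0$, and otherwise
\[
\psi_j=\tfrac12(\mu^2-1)\,(y^j_{\ell_j}-y^j_o-b_j-\tau b_j')_+ .
\]

(a) If $x$ is admissible, then by Lemma \ref{lem:block}(i) the choice $y^j=Jx$, $y_*=0$ is an undamped motion. It is nontrivial because a nonzero solution $x$ is not constant.

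(b) In an undamped motion all hubs have the velocity of $*$, so each $y^j_o-y_*$ is constant. Summing (\ref{blocks}) over copy $j$ gives $\one^T\ddot y^j=-(y_o^j-y_*)$. Velocities are bounded, so this constant is zero. Thus $\ddot y_*=0$, and after a uniform translation we have $y_*=y^j_o=0$ for all $j$.

The sensors of copy $0$ are now at rest. Differentiating their force balances gives
\[
\dot y^0_a+\dot y^0_{a'}+\dot y^0_{a''}=0\qquad\mbox{whenever }a+a'+a''=0 .
\]
We obtain successively $\dot y^0_0=0$, $\dot y^0_{-a}=-\dot y^0_a$, and $\dot y^0_{a\pm e_i}=\dot y^0_a\pm\dot y^0_{e_i}$ whenever $a$ and $a\pm e_i$ lie in $\Gamma$. Hence $\dot y^0\in\im J$, and so $y^0=Jx(t)+c$ with $c$ constant and orthogonal to $\im J$. The vectors $\nabla U_0(Jx+c)=-J\ddot x$ and $\nabla U_0(Jx)=JF(x)$ are both orthogonal to $c$, and $c_o=0$. By Lemma \ref{lem:block}(ii) we get $c=0$, and therefore $\ddot x=-F(x)$.

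For $j\ge1$ the dampers give $y^j=Jx+c^j$ with $c^j$ constant and $c^j_o=0$. Subtracting the equations of copies $j$ and $0$ yields
\[
\nabla U_0(Jx+c^j)-\nabla U_0(Jx)=-\psi_j(\be_{\ell_j}-\be_o).
\]
The hub component of the left-hand side is $-\sum_ak_ac^j_a$, so $\psi_j$ is constant. If $\psi_j>0$, then $\ell_j^Tx$ is constant. If $\psi_j=0$, then $c^j=0$ by Lemma \ref{lem:block}(ii), and $\psi_j=0$ says that the $j$-th inequality holds. Thus $x$ is weakly admissible. It is nonzero because the motion is nontrivial. Finally, the total momentum vanishes in the present frame since $\one^TJ=0$, and the mass $e_i$ of copy $0$ has velocity $\dot x_i$. Hence $\dot x_i^2\le2E$.
\end{proof}

\section{From Diophantine equations to constrained oscillators}\label{sec:arith}

Two oscillators with incommensurable frequencies trace a curve that is dense in a rectangle. If the curve stays away from a corner, which is a linear inequality, then the frequencies must be in resonance. The deeper the corner is cut off, the lower the order of the resonance has to be. In this section we turn this observation into arithmetic.

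\subsection{The two oscillators}

Let $W$ be the solution of $\ddot x=-g_0(x)$ with $W(0)=1$, $\dot W(0)=0$. It has period $T_0=\pi(1+1/\mu)$, and
\[
W(t)=\cos t\quad\Big(|t|\le\frac{\pi}{2}\Big),\qquad W\Big(\frac{T_0}{2}+t\Big)=-\frac{\cos\mu t}{\mu}\quad\Big(|t|\le\frac{\pi}{2\mu}\Big).
\]
Put $w(\theta)=W(T_0\theta)$ and $\gamma=1-1/\mu$. By the {\it amplitude} of a solution we mean its maximum. Since $g_0$ is positively homogeneous, the solutions of $\ddot x=-pg_0(x)$ with amplitude $A\ge0$ are $Aw(\theta_0+t\sqrt p/T_0)$. Their frequency does not depend on $A$.

The solutions of $\ddot x=-g_1(x)$ with amplitude $A$ are also periodic. We write them as $w_A(\theta_0+\omega(A)t)$, where $\omega(A)$ is the reciprocal of the period, $w_A$ has period $1$, and $w_A(0)=A$. For $A\le1$ they are harmonic, with $\omega(A)=1/(2\pi)$. We call $\theta_0+\omega(A)t$ the {\it phase}, and write $\|\theta\|$ for the distance from $\theta$ to $\mZ$.

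\begin{lemma}\label{lem:osc}
With constants depending only on $\mu$:
\begin{enumerate}
\item[(i)] The functions $1-w(\theta)$, $1-\cos2\pi\theta$ and $\|\theta\|^2$ are bounded by constant multiples of each other.
\item[(ii)] $w(\theta)+w(\theta+\frac12)\ge\gamma$ for all $\theta$.
\item[(iii)] For $A>1$ the function $\omega$ is continuous, and $\omega(A)=1/T_0-\lambda/A+O(A^{-2})$ with $\lambda>0$.
\item[(iv)] $w_A(\theta)=Aw(\theta)+O(1)$, uniformly in $A\ge0$ and $\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The three functions are continuous and periodic, vanish only on $\mZ$, and do so exactly to second order.

(ii) If one of the two terms is nonpositive, the sum equals $\cos t-\mu^{-1}\cos\mu t$ for some $t\in[0,\pi/(2\mu)]$. This function equals $\gamma$ at $0$ and has derivative $\sin\mu t-\sin t\ge0$. On an interval where both terms are positive the sum is concave, and at the ends of a maximal such interval the previous case applies.

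(iii) The time per period spent in $x\ge-1$ is $\pi+2\arcsin(1/A)$. In $x\le-1$ the motion is harmonic with angular frequency $\mu$ about the point $-1+\mu^{-2}$, and it enters this region with speed $\sqrt{A^2-1}$. Hence the period is
\[
\begin{array}{rcl}
T(A)&=&\displaystyle T_0+2\arcsin\frac1A-\frac2\mu\arcsin\frac{1}{\sqrt{1+\mu^2(A^2-1)}}\\[4mm]
&=&T_0+2(1-\mu^{-2})A^{-1}+O(A^{-3}).
\end{array}
\]

(iv) We may assume $A>1$. The functions $w_A(t/T(A))$ and $AW(t)$ have the same initial data, $g_0$ is Lipschitz, and $g_1-g_0$ is bounded. By Gronwall's inequality they differ by $O(1)$ for $0\le t\le T(A)\le3\pi$. Furthermore $W(T(A)\theta)-W(T_0\theta)=O(1/A)$ for $0\le\theta\le1$.
\end{proof}

\subsection{Programs and the elimination of constants}

The position of the corner to be cut off will have to grow with the amplitudes. We therefore allow unknown constants in the inequalities.

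\begin{definition}
A {\em program} consists of oscillators $\ddot x_i=-g_1(x_i)$, $i=1,\dots,n$, with $n\ge1$, unknown real {\em constants} $r_1,\dots,r_d$, and finitely many inequalities
\begin{equation}\label{program}
\ell_j^Tx(t)+c_j^Tr\le b_j+\tau b_j'
\end{equation}
with rational coefficients. For given $\tau$, a {\em solution} of the program is a choice of oscillator motions and constants satisfying all inequalities for all $t\in\mR$.
\end{definition}

No oscillator can rest at a nonzero position. However, by Lemma \ref{lem:osc}(ii) two $g_0$-oscillators can produce signals that bound a constant from above and from below. To exploit this we use Kronecker's theorem: the closure of $\{t\omega\mid t\in\mR\}$ in $\mR^n/\mZ^n$ consists of all $\theta$ such that $\nu^T\theta\in\mZ$ for every $\nu\in\mZ^n$ with $\nu^T\omega=0$. It has the following consequence.

\begin{lemma}\label{lem:indep}
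Let each of the functions $y_1,\dots,y_m$ be a finite sum of continuous periodic functions, and let $Y_i\subset\mR$ be the $\mQ$-span of the frequencies occurring in $y_i$. If the sum of the spaces $Y_i$ is direct, then $\sup\sum_iy_i=\sum_i\sup y_i$. If moreover $\sum_iy_i$ is constant, then each $y_i$ is constant.
\end{lemma}
\begin{proof}
Every integer relation among all frequencies splits into relations within the $m$ groups. So the closure of the joint phase trajectory is the product of the $m$ separate closures. This proves the identity, and likewise the one for infima. Subtracting the two gives the last claim.
\end{proof}

\begin{proposition}\label{prop:constants}
For every program there is an oscillator system, containing the oscillators $x_i$ of the program, such that for every $\tau$:
\begin{enumerate}
\item[(a)] If the program has a solution, then the system has a nonzero admissible solution.
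\item[(b)] The components $x_i$ of any nonzero weakly admissible solution, together with suitable constants, solve the program.
\end{enumerate}
\end{proposition}
\begin{proof}
We first normalize the program. Writing each constant as a difference, we let all constants range over $[0,\infty)$. We introduce two more such constants $\rho,\rho'$, add $\rho-\rho'$ to the left-hand side of every inequality, and append the inequalities
\begin{equation}\label{normal}
\rho-\rho'\le0,\qquad\rho'-\rho\le0,\qquad r_\alpha-\rho\le0,\qquad x_i-\rho\le0
\end{equation}
for all old constants $r_\alpha$ and all $i$. The motions $x$ occurring in solutions are unchanged, and $\rho$ may always be taken positive. Now $\rho$ has a nonzero coefficient in every inequality. We keep the notation (\ref{program}) for the normalized program, with $\rho,\rho'$ among $r_1,\dots,r_d$.

For $\alpha=1,\dots,d$ and $\beta\in\mZ/(n+1)\mZ$ choose distinct primes $p_{\alpha\beta}$. Recall that their square roots are linearly independent over $\mQ$. Introduce two oscillators $u_{\alpha\beta},u'_{\alpha\beta}$ with equation $\ddot u=-p_{\alpha\beta}g_0(u)$, and abbreviate $\sigma_{\alpha\beta}=(u_{\alpha\beta}+u'_{\alpha\beta})/\gamma$. The inequalities of the system are, for all $\alpha$, $\beta$ and $j$,
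\begin{gather}
u_{\alpha\beta}-\sigma_{\alpha,\beta+1}\le0,\qquad u'_{\alpha\beta}-\sigma_{\alpha,\beta+1}\le0,\label{cycle}\\
\ell_j^Tx+\sum_{\alpha:\,c_{j\alpha}>0}c_{j\alpha}u_{\alpha\beta}+\sum_{\alpha:\,c_{j\alpha}<0}c_{j\alpha}\sigma_{\alpha\beta}\le b_j+\tau b_j'.\label{copy}
\end{gather}

(a) Give $u_{\alpha\beta}$ and $u'_{\alpha\beta}$ amplitude $r_\alpha$ and phases differing by $\frac12$. Then $u_{\alpha\beta},u'_{\alpha\beta}\le r_\alpha\le\sigma_{\alpha\beta}$ by Lemma \ref{lem:osc}(ii), which implies (\ref{cycle}) and (\ref{copy}). The solution is nonzero since $\rho>0$.

(b) We begin with two facts about a pair $u,u'$ with amplitudes $A,A'$. First, if $\sigma$ is constant, then it is zero. Indeed, in that case $g_0(u)+g_0(u')=0$, so $u'$ vanishes at the zeros of $u$. Second, evaluating at a minimum of the oscillator with the larger amplitude gives
\[
\gamma\inf\sigma\le\min(A,A')-\max(A,A')/\mu .
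\]
Thus $\inf\sigma\le\max(A,A')$, and equality forces $A=A'$.

Now take a nonzero weakly admissible solution. If a left-hand side in (\ref{cycle}) is constant, then by Lemma \ref{lem:indep} both of its terms are constant, hence zero. So all of (\ref{cycle}) holds, and Lemma \ref{lem:indep} gives
\[
\max(A_{\alpha\beta},A'_{\alpha\beta})\le\inf\sigma_{\alpha,\beta+1}\le\max(A_{\alpha,\beta+1},A'_{\alpha,\beta+1}).
\]
Since $\beta$ is cyclic, equality holds throughout. Hence there are numbers $r_\alpha\ge0$ with $A_{\alpha\beta}=A'_{\alpha\beta}=\inf\sigma_{\alpha\beta}=r_\alpha$ for all $\beta$.

Let $X$ be the $\mQ$-span of the frequencies of $x_1,\dots,x_n$, and $Y_\beta$ that of the numbers $\sqrt{p_{\alpha\beta}}/T_0$, $\alpha=1,\dots,d$. The sum of the $n+1$ spaces $Y_\beta$ is direct and $\dim X\le n$. So $X\cap Y_\beta=\{0\}$ for some $\beta$. Applying Lemma \ref{lem:indep} to (\ref{copy}) for this $\beta$, we find for each $j$ one of two alternatives:
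\begin{itemize}
\item $\sup\ell_j^Tx+c_j^Tr\le b_j+\tau b_j'$; or
\item $\ell_j^Tx$ is constant, and $r_\alpha=0$ whenever $c_{j\alpha}\ne0$.
\end{itemize}
Suppose that $\rho=0$. Then either alternative, applied to (\ref{normal}), shows that all constants vanish and that each $x_i$ is nonpositive or constant, hence zero. The whole solution would then be zero. Therefore $\rho>0$. Since $\rho$ occurs in every inequality, the first alternative holds for every $j$.
\end{proof}

\subsection{Resonance}

Consider constants $R,r_1,r_2,r_3,\delta$ subject to
\begin{equation}\label{domain}
R\le r_2\le r_3\le r_1\le3R,\qquad r_1-r_2\ge R,\qquad C_0\le\delta\le R,
\end{equation}
and six oscillators $x_i,x_i'$, $i=1,2,3$, subject to
\begin{equation}\label{res}
\begin{array}{l}
x_i\le r_i+c_0,\qquad x_i+x_i'\ge\gamma r_i-c_0,\qquad i=1,2,3,\\[2mm]
x_1+x_2+x_3\le r_1+r_2+r_3-\delta .
\end{array}
\end{equation}
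We call this the {\it resonance program}. The first line of (\ref{res}) fixes the amplitudes, and the second line cuts off a corner. The program tests whether
\[
Q(r)=\frac{1/r_3-1/r_1}{1/r_2-1/r_1}\in[0,1]
\]
is a fraction with a small denominator.

\begin{proposition}\label{prop:res}
There are positive integers $c_0,C_0$, depending only on $\mu$, such that the following holds whenever (\ref{domain}) is satisfied.
\begin{enumerate}
\item[(a)] If $Q(r)=p/q$ with integers $p$ and $q\ge1$ such that $C_0q^2\delta\le R$, then there are motions satisfying (\ref{res}).
\item[(b)] If motions satisfy (\ref{res}), then the amplitude of $x_i$ is within $C_0$ of $r_i$, and there are integers $p$ and $q\ge1$ with
\[
q^2\delta\le C_0R,\qquad|Q(r)-p/q|\le C_0/R .
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The implied constants below do not depend on $C_0$, and in part (a) they do not depend on $c_0$ either. We choose $C_0$ last. As $R\ge C_0$, we may assume that $R$ is large.

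If $A_i=r_i+O(1)$ and $\omega_i=\omega(A_i)$, then $\omega_i=1/T_0-\lambda/r_i+O(R^{-2})$ by Lemma \ref{lem:osc}(iii). Since $1/(9R)\le1/r_2-1/r_1\le1/R$, it follows that $\omega_2\ne\omega_1$ and
\begin{equation}\label{Omega}
\Omega:=\frac{\omega_3-\omega_1}{\omega_2-\omega_1}=Q(r)+O(1/R).
\end{equation}
Moreover, by Lemma \ref{lem:osc}(iv), motions with these amplitudes and phases $\theta_i(t)$ satisfy
\begin{equation}\label{deficit}
\sum_i(r_i-x_i(t))=\sum_ir_i\big(1-w(\theta_i(t))\big)+O(1).
\end{equation}

(a) Take $A_1=r_1$ and $A_2=r_2$. As $A_3$ moves from $r_1$ to $r_2$, the ratio $\Omega$ moves continuously from $0$ to $1$. Choose $A_3$ with $\Omega=p/q$. Applying (\ref{Omega}) to the triple $(r_1,r_2,A_3)$ gives $Q(r_1,r_2,A_3)=Q(r)+O(1/R)$. Hence $1/A_3-1/r_3=O(R^{-2})$, that is, $A_3=r_3+O(1)$. Let $x_i$ and $x_i'$ have amplitude $A_i$ and phases differing by $\frac12$. By Lemma \ref{lem:osc}(ii),(iv) the first line of (\ref{res}) holds for a suitable $c_0$, which we now fix.

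The vector $\nu=(p-q,-p,q)$ satisfies $\nu^T\omega=0$ and $\sum_i|\nu_i|=2q$. Choose initial phases with $\nu^T\theta(0)=\frac12$. Then $\nu^T\theta(t)=\frac12$ for all $t$, so at each time $\|\theta_i(t)\|\ge1/(4q)$ for some $i$. By Lemma \ref{lem:osc}(i) the expression (\ref{deficit}) is at least $cR/q^2-O(1)\ge cC_0\delta-O(1)$, with $c>0$ depending only on $\mu$. This is at least $\delta$ if $C_0$ is large.

(b) Let $A_i,A_i'$ be the amplitudes of $x_i,x_i'$. Evaluating $x_i+x_i'$ when one of the two has phase $\frac12$ gives
\[
A_i-A_i'/\mu\ge\gamma r_i-O(1),\qquad A_i'-A_i/\mu\ge\gamma r_i-O(1).
\]
Adding $1/\mu$ times the second inequality to the first yields $A_i\ge r_i-O(1)$. Also $A_i\le r_i+c_0$. Thus $A_i=r_i+O(1)$, and (\ref{Omega}) and (\ref{deficit}) apply.

Next we use the classical Fourier method for quantitative versions of Kronecker's theorem, see e.g. \cite{GM}. Let $L\ge2$ be an integer, and suppose that $\nu^T\omega\ne0$ for all nonzero $\nu\in\mZ^3$ with $\max_i|\nu_i|<L$. Put $s_j=\sin(\pi j/L)$ and
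\[
\chi(\theta)=\Big|\sum_{j=1}^{L-1}s_je^{2\pi\mathrm{i}j\theta}\Big|^2 .
\]
From $s_{j-1}+s_{j+1}=2s_j\cos(\pi/L)$ and $s_0=s_L=0$ we get $\int_0^1\chi\cos2\pi\theta\,d\theta=\cos(\pi/L)\int_0^1\chi\,d\theta$. The trigonometric polynomials
\[
\prod_i\chi(\theta_i)\qquad\mbox{and}\qquad\Big(\sum_i\cos2\pi\theta_i-3\cos\frac\pi L\Big)\prod_i\chi(\theta_i)
\]
have degree less than $L$ in each variable. Their time averages along $\theta(t)$ therefore equal their integrals, which are positive and zero, respectively. As $\chi\ge0$, this forces $\sup_t\sum_i\cos2\pi\theta_i(t)\ge3\cos(\pi/L)$. By (\ref{res}), (\ref{deficit}) and Lemma \ref{lem:osc}(i) we obtain $\delta\le C(R/L^2+1)$ for a constant $C\ge1$. If $C_0\ge2C$, then $\delta\ge2C$, and so $L^2\le2CR/\delta$.

Taking $L=\lfloor\sqrt{2CR/\delta}\rfloor+1$, we conclude that there is a nonzero $\nu\in\mZ^3$ with
\[
\nu^T\omega=0,\qquad\max_i|\nu_i|\le\sqrt{2CR/\delta}\le\sqrt R .
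\]
Since $\omega_i=1/T_0+O(1/R)$, the integer $\nu_1+\nu_2+\nu_3$ is $O(R^{-1/2})$, hence zero. Thus $\nu_2(\omega_2-\omega_1)+\nu_3(\omega_3-\omega_1)=0$. Here $\nu_3\neq0$, since otherwise $\nu=0$. So $\Omega=-\nu_2/\nu_3$, and (\ref{Omega}) gives the claim with $q=|\nu_3|$.
\end{proof}

\subsection{Polynomials and integers}

All programs below contain a constant $R\ge1$, the {\it scale}. A {\it variable} is the quotient of a constant by $R$. Any rational linear equation or inequality among variables, $1$, $1/R$ and $\tau/R$ can be included in a program, after multiplication by $R$. When programs are combined they share the scale and the variables that are named, while their auxiliary constants and oscillators are kept distinct.

The first step rests on the old observation that squaring can be expressed through addition and inversion.

\begin{lemma}\label{lem:polynomial}
For every $\Pi\in\mQ[\xi_1,\dots,\xi_d]$ there is a program with variables $\xi_1,\dots,\xi_d,y$ such that:
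\begin{enumerate}
\item[(a)] For every $\xi\in[0,1]^d$ and $R\ge8C_0^2$ it has a solution with $y=\Pi(\xi)$.
\item[(b)] Every solution satisfies $\xi\in[0,1]^d$ and $y=\Pi(\xi)+O(1/R)$, with a constant depending only on $\mu$ and $\Pi$.
\end{enumerate}
\end{lemma}
\begin{proof}
First let $\Pi=\xi^2$. Impose $0\le\xi,y\le1$, $R\ge8C_0^2$, and the resonance program with
\[
r_1=R(3-\eta\xi),\quad r_2=R(1+\eta\xi),\quad r_3=\frac R2(3+2\eta\xi-\eta^2y),\quad\delta=\frac{R}{4C_0}.
\]
Here $\eta\in(0,\frac14]$ is a rational number so small that $|Q(r)-\frac12|<1/(8C_0)$ for all $\xi,y\in[0,1]$. This is possible because $Q(r)=\frac12$ for $\eta=0$. The conditions (\ref{domain}) hold. We have $Q(r)=\frac12$ exactly when $r_3$ equals
\[
r_3^*=\frac{2r_1r_2}{r_1+r_2}=\frac R2(3+2\eta\xi-\eta^2\xi^2),
\]
that is, when $y=\xi^2$. So (a) follows from Proposition \ref{prop:res}(a) with $q=2$. Conversely, the fraction in Proposition \ref{prop:res}(b) has $q\le2C_0$ and $|p/q-\frac12|<1/(4C_0)\le1/(2q)$, so that $p/q=\frac12$. Hence $Q(r)-\frac12=O(1/R)$. This gives $r_3-r_3^*=O(1)$ and $y=\xi^2+O(1/R)$.

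Products are obtained from $\xi\zeta=2\big(\frac{\xi+\zeta}2\big)^2-\frac12(\xi^2+\zeta^2)$, monomials from repeated products, and $\Pi$ as a linear combination of monomials. We also impose $\xi\in[0,1]^d$. With exact values every number to be squared lies in $[0,1]$, which gives (a). In an arbitrary solution these numbers are constrained to $[0,1]$, so that the finitely many errors add up to $O(1/R)$.
\end{proof}

We write $y\approx\Pi(\xi)$ for this program. The second step uses a corner whose depth depends on the fraction being tested.

\begin{lemma}\label{lem:integer}
Let $D=(2C_0)!$. There is a program with a variable $\xi$ such that:
\begin{enumerate}
\item[(a)] If $1/\xi$ is a positive integer, then it has a solution for all sufficiently large $R$.
\item[(b)] In every solution $\xi\in[0,1]$ and $\xi=D/m+O(1/R)$ for an integer $m$ with $D\le m\le D\sqrt R$. Moreover, one of the oscillators has amplitude at least $R$.
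\end{enumerate}
\end{lemma}
\begin{proof}
With auxiliary variables $\zeta,y$ impose
\[
2\approx(1+\xi)(1+\zeta),\qquad y\approx\xi^2,\qquad y\ge C_1/R,
\]
and the resonance program with
\[
r_1=2R,\qquad r_2=R,\qquad r_3=R(1+\zeta),\qquad\delta=Ry/C_0 .
\]
Here $C_1$ is a large integer, on which the implied constants do not depend. Note that $Q(r)=2/(1+\zeta)-1$.

(a) Let $\xi=1/q$, and take $\zeta=(1-\xi)/(1+\xi)$ and $y=\xi^2$. Then $Q(r)=1/q$ and $C_0q^2\delta=R$. The remaining requirements hold for large $R$.

(b) Since $Ry=R\xi^2+O(1)$ and $Ry\ge C_1$, for large $C_1$ we have
\[
\xi^2\le2y,\qquad 1\ge\xi\ge\xi^2\ge C_1/(2R).
\]
Also $Q(r)=\xi+O(1/R)$. Proposition \ref{prop:res}(b) gives $\xi=p/q+O(1/R)$ with $q^2\delta\le C_0R$. The last inequality implies $q\xi\le\sqrt2\,C_0$, and also $q\le\sqrt R$ because $\delta\ge C_0$. For large $C_1$ the lower bound on $\xi$ forces $p\ge1$. Furthermore $|q\xi-p|=O(R^{-1/2})<\frac12$, since $R\ge C_1/2$. Hence $p\le q$ and $p\le2C_0$. Thus $m=Dq/p$ is an integer with the stated properties. The oscillator $x_1$ of the last resonance program has amplitude at least $2R-C_0\ge R$.
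\end{proof}

\subsection{Recursively enumerable sets}

Let $\mN=\{0,1,2,\dots\}$. We use the theorem of Davis, Putnam, Robinson and Matiyasevich, see \cite{Davis}: for every recursively enumerable set $S'$ of positive integers there is a polynomial $P_0$ with integer coefficients such that a positive integer $m_0$ lies in $S'$ if and only if $P_0(m_0,m_1,\dots,m_d)=0$ for some $m_1,\dots,m_d\in\mN$.

Given a recursively enumerable $S\subset\mN$, apply this to $S'=\{D2^k\mid k\in S\}$ and put
\[
P(m_0,\dots,m_d)=\prod_{j\in\{1,\dots,D\}^d}P_0(m_0,m_1-j_1,\dots,m_d-j_d).
\]
If $P$ has an integer zero with all $m_i\ge D$, then $m_0\in S'$. Conversely, every $m_0\in S'$ extends to a zero of $P$ in which all $m_i$ are positive multiples of $D$.

\begin{proposition}\label{prop:dioph}
There is a program that has a solution for $\tau=2^k$, $k\in\mN$, if and only if $k\in S$. Such a solution yields an integer zero of $P$ with $m_0=D2^k$ and $D\le m_i\le D\sqrt R$ for all $i$. For any real $\tau$, every solution contains an oscillator of amplitude at least $R\ge1$.
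\end{proposition}
\begin{proof}
For an integer $e\ge\deg P$ define the polynomials
\[
\Pi_1(\xi)=(\xi_0\xi_1\cdots\xi_d)^e,\qquad\Pi_2(\xi)=\Pi_1(\xi)\,P(D/\xi_0,\dots,D/\xi_d).
\]
Subject each of the variables $\xi_0,\dots,\xi_d$ to the program of Lemma \ref{lem:integer}, which already gives the last claim. With further variables $y,\zeta$ and a positive integer $K$ to be chosen, impose
\[
y\approx\Pi_1(\xi),\quad y\ge\frac KR,\quad0\approx\Pi_2(\xi),\quad\zeta=\frac{K\tau}R,\quad\frac KR\approx\zeta\xi_0 .
\]

Let $\tau=2^k$ with $k\in S$. Take a zero of $P$ with $m_0=D2^k$ and all $m_i$ positive multiples of $D$. Put $\xi_i=D/m_i$ and $y=\Pi_1(\xi)$. Then each $1/\xi_i$ is a positive integer, the three relations marked $\approx$ hold exactly, and all other requirements are met for large $R$.

Conversely, take a solution for $\tau=2^k$. Let $m_i$ be the integers of Lemma \ref{lem:integer}(b), and $\hat\xi_i=D/m_i\in(0,1]$. Polynomials are Lipschitz on the unit cube, and $\zeta\in[0,1]$. Hence
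\[
\Pi_1(\hat\xi)\ge\frac{K-C}R,\qquad|\Pi_2(\hat\xi)|\le\frac CR,\qquad\frac KR\,|1-\tau\hat\xi_0|\le\frac CR ,
\]
where $C$ depends only on $\mu$, $P$ and $e$, and in particular not on $K$. Fix $K>2C$. The first two estimates give $|P(m)|<1$, so $P(m)=0$. Hence $m_0=D2^{k'}$ with $k'\in S$. The third estimate gives $|1-2^{k-k'}|<\frac12$, so $k=k'$.
\end{proof}

\section{Dynamical analysis}\label{sec:main}

We can now return to the mass-spring-damper system (\ref{msd}).

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$ and let $S\subset\mN$ be recursively enumerable. There are a rational load $h$ and a network of unit masses, unit linear dampers and bilinear springs, with $\varphi_e(0)=0$ and slope ratios at most $1+\varepsilon$, having the following properties.
\begin{enumerate}
\item[(i)] For every $k\in\mN$, the network is convergent under the load $2^kh$ if and only if $k\notin S$.
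\item[(ii)] Under every load $\tau h$, $\tau\in\mR$, all solutions with initial energy less than $\frac12$ converge, and the equilibrium is locally exponentially stable in the center of mass frame.
\item[(iii)] For $k\in S$ let $E(k)$ be the infimum of the initial energies of the non-convergent solutions under the load $2^kh$. If $S$ is undecidable, then no computable function $\Phi:\mN\to\mN$ satisfies $E(k)<\Phi(k)$ for all $k\in S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose a rational $\mu>1$ with $2\mu^2-1\le1+\varepsilon$. Take the program of Proposition \ref{prop:dioph}, turn it into an oscillator system by Proposition \ref{prop:constants}, and turn this into a network by Proposition \ref{prop:network}. Remark \ref{rem:shift} with $f_0=0$ achieves $\varphi_e(0)=0$.

By the parts (a) of the last two propositions, a solution of the program gives a nontrivial undamped motion under the load $\tau h$. By the parts (b), a nontrivial undamped motion of energy $E$ gives a solution of the program in which all oscillators have speed at most $\sqrt{2E}$. A $g_1$-oscillator of amplitude $A$ passes through $0$ with speed $A$. Hence the scale of this solution satisfies
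\begin{equation}\label{scale}
1\le R\le\sqrt{2E}.
\end{equation}
Now (i) follows from Lemma \ref{lem:lasalle} and Proposition \ref{prop:dioph}.

The first claim of (ii) follows from Lemma \ref{lem:lasalle} and (\ref{scale}). Near the equilibrium the vector field is positively homogeneous of degree one in $(z-\bar z,\dot z)$, and the energy is positive definite and positively homogeneous of degree two. Take $E_0\in(0,\frac12)$ so small that this holds on $\{E\le E_0\}$. By compactness of $\{E=E_0\}$ and monotonicity of the energy, there is a time after which all solutions starting on this set have lost half of their energy. By homogeneity the same time works for all smaller energies, which is exponential stability.

For (iii), suppose that $\Phi$ exists. If $k\in S$, then Lemma \ref{lem:lasalle} gives a nontrivial undamped motion of energy less than $\Phi(k)$. By (\ref{scale}) and Proposition \ref{prop:dioph}, $P$ then has an integer zero with $m_0=D2^k$ and $D\le m_i\le D(2\Phi(k))^{1/4}$. If $k\notin S$, there is no such zero. So a finite search decides membership in $S$.
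\end{proof}

For linear springs, convergence does not depend on the load \cite[Proposition 4.6]{SM}. Part (i) shows how completely this fails once the stiffnesses may vary by an arbitrarily small fraction. The load can also be removed altogether.

\begin{corollary}
For every $\varepsilon>0$ there is a graph of unit masses, unit linear dampers and springs, with two prescribed slopes of ratio at most $1+\varepsilon$ for each spring, for which the following problem is undecidable. Given the rational positions of the kinks, decide whether the resulting network of bilinear springs with $\varphi_e(0)=0$ is convergent without load. The problem remains undecidable if the equilibrium is promised to be locally exponentially stable.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to an undecidable recursively enumerable set $S$. Given $k$, apply Remark \ref{rem:shift} with $f_0=2^kh$. This is a computable operation, which removes the load and changes neither the graph nor the slopes. The equilibrium of the resulting network is locally exponentially stable, and the network is convergent if and only if $k\notin S$.
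\end{proof}

\begin{remark}
For such a set $S$ the complement is not recursively enumerable. Hence no family of finite, mechanically checkable certificates, such as Lyapunov functions from a class in which the Lyapunov conditions are decidable, can certify all convergent networks of bilinear springs. Note also that the corollary makes global asymptotic stability undecidable for continuous piecewise affine differential equations of one fixed dimension.
\end{remark}

\section{Conclusions}

We have determined a limit to the extension of the pervasive damping criterion of \cite{SM}. Convergence of a mass-spring-damper system on a graph is a rank condition for linear springs and is decidable for polynomial springs. It is undecidable for springs with a single kink, however slight. The argument involves no chaotic motion: in the networks constructed here every undamped motion consists of uncoupled periodic oscillations, and the difficulty lies in the arithmetic of their frequencies.

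Several cases are not covered by the construction. It uses many dampers and many nonlinear springs, and we do not know whether one damper, or one kink, would suffice. It uses motions of unbounded amplitude, so the decidability of {\it local} asymptotic stability for bilinear springs remains open. It also relies on the exact isochrony of the oscillator $g_0$, which is lost in general when the kink is rounded off. Finally, we have kept the Casimirs of the spring cycles fixed. In \cite[Theorem 4.4]{SM} the initial elongations are arbitrary, which for bilinear springs allows the initial condition to displace the kinks. Whether convergence for all values of these Casimirs at once is decidable is a separate question.

\end{document}
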